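# Staggered Diffusion Models and the Trivial Phase of Data Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can run on local denoisers as long as its forward process avoids a phase transition. Whether it does depends on the noise. Membership in the trivial phase only guarantees that some good noise exists, possibly one tailored to the data. We prove that a single noise works for the entire trivial phase, in every spatial dimension. It is ordinary pixel-wise diffusion, except that each pixel starts at its own time, read from a smooth random field. If the data is prepared by any locally reversible circuit of range $a$, the Markov length along this path is $O(a)$ at all times. Randomness is necessary: in two or more dimensions, every deterministic Gaussian schedule drives some trivial distribution out of the trivial phase. Our proof also characterizes the trivial phase by a static property, extendibility, and gives a two-way test of triviality for Markovian data. For data in an arbitrary phase, we show that the critical times of the same noise are invariants of the phase. The results extend to quantum mixed states, where they imply that local reversibility admits no nontrivial invertible phases.

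## I. Introduction

Diffusion models generate data by learning to undo a gradual corruption [1]. The cost of this task depends on how much of an image the denoiser must see in order to repair one pixel. Hu, Liu, Zhang and Gao [2] connected that question to the theory of mixed-state phases [3, 4]. They showed that local denoisers suffice while the conditional mutual information (CMI) of the noisy data decays over a finite *Markov length*. They also defined two distributions to be in the same phase when some locally reversible noise path joins them. The *trivial phase*, which contains white noise, then consists of the data that a local diffusion model can generate with a suitable forward process.

This definition does not say which forward process to use. One path between two distributions may cross a transition while another avoids it, as in the liquid–vapor transition of water. Ref. [2] gave an example and suggested looking for noises that bypass the transition. The obstacle is that the noise is chosen before the data distribution has been learned, whereas the good path could depend on every detail of that distribution.

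Existing results control the Markov length for particular data. It stays finite for Gibbs distributions under weak noise [5] and for high-temperature Gibbs states under on-site noise [6]. For quantum states, arbitrarily weak local noise can make it diverge [7, 8]. Phase invariants give necessary conditions for triviality [4, 9, 10]. The closest work is that of Hu *et al.* [11]. They show that trivial states are locally extendible, a notion due to Kim, Kitaev and Ranard [12] (see also [13]), and use this to learn a shallow generating circuit. That circuit need not be locally reversible. It therefore supplies neither a transition-free path nor a certificate of triviality, and Ref. [11] leaves a two-way test as an open problem.

In this work we show that no search for a path is needed. We give an explicit *staggered noise* that avoids the transition whenever any local noise does. It depends on the data only through an upper bound on one length scale. Its analysis proves that extendibility is sufficient as well as necessary for triviality. Outside the trivial phase, the transitions that remain are determined by the phase alone.

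Pixel-dependent schedules, including random ones, are already used in practice for inpainting and editing [14, 15]. Our contribution is the guarantee that they remove every avoidable transition for trivial data. The main step is a measure-preserving shift of the start times on a random cluster. It is in the spirit of disagreement percolation [16] and of the configuration-dependent shifts in Mermin–Wagner arguments [17]. Complete proofs are in the Supplementary Materials (SM).

## II. Staggered Diffusion Models

Let $\Lambda$ be a box or torus of linear size $L$ in $d$ dimensions, with $K=L^d$ pixels. Distances are in the sup norm, and $S^{+r}$ is the set of pixels within distance $r$ of $S$. A region $A$ and a width $r$ define the tripartition
$$A,\qquad B=A^{+r}\setminus A,\qquad C=\Lambda\setminus A^{+r}.$$
The data $X\sim P$ takes at most $q\ge2$ values per pixel. Unless a statement is explicitly classical, $P$ may also be a density matrix on $q$-dimensional qudits, and the word *state* covers both cases. We write $H$ for entropy in nats and $\mathrm{TV}$ for total variation or half the trace distance. Constants in $O(\cdot)$ depend only on $d$.

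A *pixel noise* is a family of single-site channels $\mathcal N_s$, $s\in\mathbb R$, with three properties:

- For $s\le0$, $\mathcal N_s$ is the identity. We call the pixel *clean*.
- For $s\ge1$, $\mathcal N_s$ outputs a fixed state. We call the pixel *erased*.
- For $s'\ge s$, $\mathcal N_{s'}$ equals $\mathcal N_s$ followed by another channel.

The standard example is $X\mapsto(1-s)X+sZ$ for $s\in[0,1]$, with $Z$ a standard Gaussian. Masking and depolarizing noise are also allowed. Quantum systems are always taken to be finite-dimensional.

To stagger the noise, place *nodes* $v$ on a grid of spacing $\ell$. On the torus, $L/\ell\ge2$ must be an integer, but $\ell$ need not be. Define the multilinear interpolation weights
$$h_v(x)=\prod_{i=1}^d\max\{0,\,1-\mathrm{dist}(x_i,v_i)/\ell\}.$$
They sum to one. A pixel $x$ *uses* the at most $2^d$ nodes with $h_v(x)>0$, which are those at distance less than $\ell$. Unused nodes are discarded.

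Draw independent values $u_v$ uniformly from $\{0,1/M,\dots,1-1/M\}$, where $M$ is an integer. At time $t\in[0,1]$, pixel $x$ has passed through $\mathcal N_{s(x)}$, with
$$s(x)=2M\sum_v h_v(x)\,(t-u_v).\tag{1}$$
Thus the start times form an upsampled low-resolution random image, and each pixel diffuses for a duration $1/(2M)$. All pixels are clean at $t=0$ and erased at $t=1$. To describe partly completed time steps, we also allow $t$ in Eq. (1) to be replaced by arbitrary *node times* $t_v\in[0,1]$.

Let $Y$, or $Y(u)$, be the noisy image. The denoiser is told the start times. To keep this local, each pixel stores the values $u_v$ that it uses, and $\hat Y$ denotes $Y$ together with these registers. Our central quantity is
$$\Delta_P(A,r)=\mathbb E_u\, I\big(X_A:X_C\mid Y_B(u)\big),\tag{2}$$
in which $A$ and $C$ are left clean. For $r\ge2\ell$, it bounds the CMI of the noisy state:
$$I(\hat Y_A:\hat Y_C\mid \hat Y_B)\le\Delta_P(A,r).\tag{3}$$
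For classical pixel values in $[-1,1]$ and $A=\{x\}$, it also bounds the error of the best local denoiser:
$$\mathbb E\,\big|\,\mathbb E[X_x\mid u,Y]-\mathbb E[X_x\mid u,Y_{AB}]\,\big|^2\le2\Delta_P(A,r).\tag{4}$$
Both bounds are proved in SM S2 A.

## III. Theoretical Results

**Theorem 1** (Informal). *Staggered noise is locally reversible for exactly those distributions that can be generated by some locally reversible process. For any other distribution, the times at which its denoisers become nonlocal depend only on the phase.*

We fix the definitions in Sec. III A, establish the first statement in Secs. III B and III C, and turn to the second in Sec. III D.

### A. Phases and extendibility

Ref. [2] describes local reversibility with Fokker–Planck equations and implements it with circuits of local Bayes channels. We use the circuit formulation [4, 11] throughout, written in a symmetric form.

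**Definition 1.** States $P$ and $Q$ are *$(a,\eta)$-connected* if there are states $P_0=P,P_1,\dots,P_N=Q$ and $N$ layers of gates with the following properties. The gates of layer $n$ are channels with disjoint supports of diameter at most $a_n$, where $a_n\ge1$. Each gate $g$ has a reverse gate $\tilde g$ on the same support. For every subset $\mathcal G$ of layer $n$, with complement $\mathcal G^c$ in that layer,
$$\mathrm{TV}\big(\mathcal G(P_{n-1}),\ \widetilde{\mathcal G^c}(P_n)\big)\le\eta_n.\tag{5}$$
Finally, $\sum_n a_n\le a$ and $\sum_n\eta_n\le\eta$. Gates may add or remove ancillas.

The usual definition takes $P_n$ to be the output of layer $n$ and requires $\mathrm{TV}(\tilde g g P_{n-1},P_{n-1})\le\epsilon_g$ for each gate. This implies Eq. (5) with $\eta_n=\sum_g\epsilon_g$. Conversely, Eq. (5) implies that bound with $\epsilon_g=2\eta_n$.

We consider families of states indexed by $L$, with $\ln q\le\mathrm{polylog}(L)$. A quantity is *negligible* if it decays faster than every power of $L$. Two families are in the *same phase* if they are $(a,\eta)$-connected with $a$ polylogarithmic and $\eta$ negligible. The *trivial phase* is the phase of product states.

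The next property refers to no dynamics. It is the extendibility of Refs. [11–13], imposed on regions of every shape.

**Definition 2.** Let $w\ge1$. A state $P$ is *$(w,\eta)$-extendible at $T\subset\Lambda$* if the following holds for every $S\subset\Lambda$. There is a channel $\Phi$ from the pixels $J=S^{+w}\cap T^{+w}$ to the pixels $(S\cup T)\cap T^{+w}$ such that
$$\mathrm{TV}\big(\Phi(P_{S\cup J}),\,P_{S\cup T}\big)\le\eta.\tag{6}$$
Here subscripts denote marginals, and $\Phi$ leaves $S\setminus T^{+w}$ untouched. The state is *$(w,\eta)$-extendible* if this holds at every $T$.

In words, a picture known on $S$ can be continued onto $T$, provided we are shown a margin of width $w$ around $S$ and may repaint near $T$. Taking $S$ far from $T$ gives the absence of long-range correlations. Taking $S=\Lambda\setminus T$ gives a form of the Markov property.

### B. Markov length along the staggered path

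Set $\omega(\eta)=2\eta K\ln q+2\sqrt\eta$.

**Theorem 2.** *Let $P$ be $(w,\eta)$-extendible at every $T\subset A^{+r}$. Let $M\ge8\cdot5^d$ and $\ell\ge4dMw$. Then, for every pixel noise and all node times,*
$$\Delta_P(A,r)\le 41\cdot2^d\,|A|\,|A^{+r}|\,(\ln q)\,e^{-r/\ell}+\omega(\eta).\tag{7}$$

For $\eta=0$, the Markov length is therefore at most $2\ell$ along the whole path, and we may take $\ell=O(w)$. We assume no symmetry, Gibbs form or lower bound on probabilities.

The mechanism is as follows. At any time, clean and erased regions are separated by thin fronts, and information can travel far along such a front. Extendibility says that whatever $X_A$ reveals about $C$ is also revealed by advancing the fronts around $A$ a distance $w$ into the erased region. Raising the nearby values $u_v$ by one level advances the fronts at least that far. A cyclic raise does not change the law of the noise, so on average it reveals nothing.

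This argument fails only at nodes that are already at the top level. These have density $1/M$ and do not percolate, which produces the exponential in Eq. (7). The proof is in SM S2.

### C. Characterization of the trivial phase

**Theorem 3.** *The following are equivalent.*

1. *$P$ is in the trivial phase.*
2. *$P$ is $(w,\eta)$-extendible with $w$ polylogarithmic and $\eta$ negligible.*
3. *For $M=8\cdot5^d$ and some polylogarithmic $\ell$ and $r\ge2\ell$, the CMI $I(\hat Y_A:\hat Y_C\mid\hat Y_B)$ is negligible, uniformly over regions $A$ and node times.*

*Quantitatively, a state that is $(a,\eta)$-connected to a product state is $(2a,2\eta)$-extendible. Conversely, for every $\varepsilon\in(0,1)$, staggered noise connects a $(w,\eta)$-extendible state to a product state with range and error*
$$O\big(w\ln(Kq/\varepsilon)\big)\qquad\text{and}\qquad\varepsilon+2^dK\sqrt{\omega(\eta)}.\tag{8}$$

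The implication from 1 to 2 is essentially that of Ref. [11], and we prove it for all shapes in SM S1. The implication from 3 to 1 uses the recovery argument of Refs. [2, 3]. Theorem 2 supplies the remaining step. Eq. (8) shows that replacing the best data-dependent path by the staggered one costs a single logarithm in range.

### D. Critical times as phase invariants

Outside the trivial phase, some transition is unavoidable. We can still compare the staggered paths of two states in the same phase.

**Theorem 4.** *Let $P$ and $Q$ be $(a,\eta)$-connected, both with at most $q$ levels per pixel. Fix $A$, $r$ and an integer $n\ge1$, and put $\rho=r+3\ell$. Suppose that $\ell\ge4dMa$ and that $A^{+n\rho}$ uses at most $M/4$ nodes. Then, for all node times,*
$$\Delta_P(A,n\rho)\le\sum_{j=1}^n\Delta_Q(T_j,r)+2^{1-n}K\ln q+2\omega(\eta),\tag{9}$$
*where $T_j=A^{+((j-1)\rho+2\ell+a)}$. The pixel noises applied to $P$ and $Q$ may differ.*

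Call a time $t$ *regular* for $P$ if there is a polylogarithmic $\beta$ with the following property. For every polylogarithmic $k$, and for all sufficiently large polylogarithmic $M$ and then $\ell$, the quantity $\Delta_P(A,\beta\ell)$ is negligible, uniformly over regions $A$ of diameter at most $k\ell$. Call $t$ *critical* otherwise. By Eq. (4), denoisers are local at regular times.

Suppose $t$ is regular for $Q$ with buffer $\beta$. Apply Eq. (9) with $r=\beta\ell$ and $n=\lceil\ln^2L\rceil$. Every region involved spans polylogarithmically many grid cells, so $t$ is regular for $P$ with buffer $n(\beta+3)$. By symmetry, **states in the same phase have the same critical times**. These times are also independent of the pixel noise.

As an example, let $Q$ write one random class label in every pixel. One clean pixel in $B$ makes the CMI vanish. If $C$ is nonempty, $B$ contains on the order of $\beta$ pixels that use disjoint sets of nodes. For fixed $t<1$ and large $M$, each is clean with probability bounded below. Choosing $\beta=\ln^2L$ shows that $t$ is regular.

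Now consider a classical mixture of finitely many trivial classes that can be identified, with negligible error, from each patch of some polylogarithmic size. It lies in the phase of such a $Q$: copy the label to every pixel, then run the circuit of each class under the control of the label. For this data only $t=1$, the first instant of generation, can be critical.

## IV. Guidance for the Design of Noise Schedules

For trivial data, Theorem 2 and Eq. (4) show that one receptive field serves at all times. The network is trained by the usual denoising regression, with the local start times as an extra input. No knowledge of the circuit that prepares the data is required.

The randomness of the start times cannot be dropped. Consider any deterministic schedule
$$Y_x=(1-\alpha_x(t))X_x+\alpha_x(t)Z_x,\tag{10}$$
where each $\alpha_x$ is continuous and nondecreasing from $0$ to $1$. This includes the common choice $\alpha_x(t)=t$, as well as raster and block-by-block orders.

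**Theorem 5.** *Let $d\ge2$ and let $L$ be large. For every schedule of the form (10), there is a distribution $P$ on $\{\pm1\}^\Lambda$ that is $(O(\sqrt{\ln L}),0)$-connected to a product distribution and has the following property. At some time $t$, some region $A$ of diameter $O(\sqrt{\ln L})$ satisfies*
$$I(Y_A:Y_C\mid Y_B)\ge\ln2-o(1)\qquad\text{for }r=L/4,$$
*and the law of $Y$ is not $(L/8,1/3)$-extendible.*

The noisy distribution has thus left the trivial phase, and no shallow locally reversible circuit can follow the schedule. The proof in SM S5 hides the even-parity distribution of Ref. [2] along a front that the schedule is forced to create. Staggered noise keeps the Markov length of the same data at $O(\sqrt{\ln L})$.

Theorem 3 also lets us decide from samples whether a local model can succeed.

**Corollary 6** (Two-way test). *Given $a$, $b$ and $\eta$, there is a length $D=O(a\ln(Kq/\eta)+b)$ and an algorithm using $\mathrm{poly}(K,q^{D^d},1/\eta)$ samples and time with the following guarantee. Suppose that $I(X_A:X_C\mid X_B)_P\le\eta^2$ whenever $B$ has width $b$ and $A$ has diameter at most $D$. Then, with probability at least $0.99$, both statements hold:*

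- *If $P$ is $(a,\eta)$-connected to a product state, the algorithm accepts.*
- *If it accepts, $P$ is $\big(O(D),\,O(K^{3/2}\sqrt{\ln q}\,\eta^{1/4})\big)$-connected to a product state.*

This answers the question of Ref. [11] for Markovian states, which include all finite-range classical Gibbs distributions. A test based on local marginals needs some such promise, because the even-parity and uniform distributions have the same local marginals.

## V. Relation to Phases of Mixed States

The proofs of Theorems 2–4 use only light cones, data processing, continuity of entropy and approximate recovery. They therefore hold for qudits, with the start times stored in classical ancillas. Although generic weak noise can destroy a finite Markov length [7, 8], staggered noise preserves it for every exactly extendible state.

Extendibility passes from a stack of two states to each layer, and this has a consequence for classification.

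**Corollary 7.** *If a stacked state $P\otimes P'$ is in the trivial phase, then so are $P$ and $P'$.*

Call a pure qudit state *invertible* if, after stacking with a partner, it is prepared from a product state by a unitary circuit of polylogarithmic range, up to negligible error. Unitary circuits are locally reversible. Hence every invertible state, in every dimension, lies in the trivial mixed-state phase, even when no unitary circuit prepares it alone.

Preparing such a state by local channels is easy, since one can discard the partner. The content of Corollary 7 is that there is also a preparation which can be undone gate by gate.

## VI. Discussions

The trivial phase was defined by the existence of a path. We have shown that the path can be fixed in advance, and that its success is decided by a static property of the data. The same path assigns to every phase a set of critical times.

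The results are asymptotic. We have not optimized the constant in $\ell\ge32\,d\,5^dw$, which is far too large for small images, and we report no experiments. It remains to be seen how much staggering helps at practical scales, and how close natural images are to mixtures of extendible classes.

Two theoretical questions also remain. One is whether the logarithm in Eq. (8) can be removed for exactly extendible states. The other is to compute the critical times of topological phases, where we expect them to be percolation thresholds of the random field in Eq. (1).

## References

[1] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli, ICML (2015); J. Ho, A. Jain and P. Abbeel, NeurIPS (2020).

[2] F. Hu, G. Liu, Y. F. Zhang and X. Gao, *Local diffusion models and phases of data distributions*, arXiv:2508.06614.

[3] S. Sang and T. H. Hsieh, Phys. Rev. Lett. **134**, 070403 (2025).

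[4] S. Sang, L. A. Lessa, R. S. K. Mong, T. Grover, C. Wang and T. H. Hsieh, *Mixed-state phases from local reversibility*, arXiv:2507.02292.

[5] Y. F. Zhang and S. Gopalakrishnan, *Stability of mixed-state phases under weak decoherence*, arXiv:2511.01976.

[6] A. D. Kim, T. H. Yang and J. Y. Lee, *High-temperature Gibbs states are uniformly Markovian and trivial*, arXiv:2611.26626.

[7] D. C. Newsom and M. Levin, *An instability of the quantum Markov length*, arXiv:2610.12929.

[8] A.-R. Negari, Y. Zou and T. H. Hsieh, *Instability of Markov chains under infinitesimal coherent dissipation*, arXiv:2610.18983.

[9] Z. Li, R. Firanko and T. H. Hsieh, *A unified framework for locally stable phases*, arXiv:2605.00088.

[10] T. H. Hsieh, I. H. Kim, S. Sang and Z. Song, *A mixed-state topological invariant*, arXiv:2612.00971.

[11] F. Hu, C. Kokail, M. Kornjača, P. L. S. Lopes, W. Gong, S.-T. Wang, X. Gao and S. Ostermann, *Learning and generating mixed states prepared by shallow channel circuits*, arXiv:2604.01197.

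[12] I. H. Kim, A. Kitaev and D. Ranard, *Topological phases and extendible states*, arXiv:2611.39255.

[13] H.-S. Kim, I. H. Kim and D. Ranard, *Learning state preparation circuits for quantum phases of matter*, arXiv:2410.23544.

[14] S. Kim, S. Suh and M. Lee, *RAD: Region-aware diffusion models for image inpainting*, CVPR (2025).

[15] S. Papa, V. De Bortoli, G. Couairon, D. Sýkora, R. Elie and K. Greff, *AsyncPatch diffusion: spatially-flexible image generation*, arXiv:2606.07079.

[16] J. van den Berg and C. Maes, Ann. Probab. **22**, 749 (1994).

[17] T. Richthammer, Commun. Math. Phys. **274**, 81 (2007).

[18] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[19] O. Fawzi and R. Renner, Commun. Math. Phys. **340**, 575 (2015).

[20] M. Dybowski and P. Górka, *Chessboard and level sets of continuous functions*, arXiv:2406.13774.

---

# Supplementary Materials

## S1. Light Cones of Locally Reversible Circuits

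### A. Partial circuits

Fix a circuit as in Definition 1. A set $\mathcal G$ of its gates is *past-closed* if it contains every earlier gate that overlaps one of its members. The full circuit then equals $\mathcal G$ followed by $\mathcal G^c$. We write $\tilde{\mathcal G}$ for the corresponding reverse gates, applied from the last layer to the first.

The *past cone* of a region $U$ is the smallest past-closed set containing all gates that touch $U$. The *future cone* is defined in the same way with time reversed. Both are supported in $U^{+a}$. If a forward or reverse subcircuit is supported in $\Omega$, its output on $U\subset\Omega$ is produced by a channel from its input on $U^{+a}\cap\Omega$.

The following lemma is a version of the localizability property in Ref. [4].

**Lemma S1.** *For past-closed $\mathcal G$, we have $\mathrm{TV}\big(\mathcal G(P),\widetilde{\mathcal G^c}(Q)\big)\le\eta$.*

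*Proof.* Let $\sigma_n$ be obtained from $P_n$ by applying the gates of $\mathcal G$ in layers above $n$ and reversing the gates of $\mathcal G^c$ in layers up to $n$. These two collections have disjoint supports, because $\mathcal G$ is past-closed. We have $\sigma_0=\mathcal G(P)$ and $\sigma_N=\widetilde{\mathcal G^c}(Q)$. Moreover, $\sigma_{n-1}$ and $\sigma_n$ are the images, under one and the same channel, of the two states compared in Eq. (5). Their distance is therefore at most $\eta_n$. Summing over $n$ proves the claim. ∎

### B. Trivial states are extendible

**Lemma S2.** *If $P$ is $(a,\eta)$-connected to a product state $\pi$, then $P$ is $(2a,2\eta)$-extendible. No bound on the size of the site spaces is needed.*

*Proof.* Orient the circuit from $\pi$ to $P$. Given $T$, let $\mathcal F$ be the future cone of $T^{+a}$, which is supported in $\Omega=T^{+2a}$. Its complement $\mathcal G$ is past-closed and does not touch $T^{+a}$. Let $\mathcal R$ reset $T^{+a}$ to its state under $\pi$, and put
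$$\Phi_0=\mathcal F\circ\mathcal R\circ\tilde{\mathcal F}.$$
By Lemma S1, $\tilde{\mathcal F}(P)$ is within $\eta$ of $\mathcal G(\pi)$. The latter state is fixed by $\mathcal R$. By Lemma S1 applied to the full circuit, $\mathcal F\mathcal G(\pi)$ is within $\eta$ of $P$. Hence $\mathrm{TV}(\Phi_0(P),P)\le2\eta$.

Now trace the output on $(S\cup T)\cap\Omega$ backwards. It depends on the input of $\mathcal F$ only on $(S^{+a}\cup T^{+a})\cap\Omega$. The reset removes the dependence on $T^{+a}$. The output of $\tilde{\mathcal F}$ on $S^{+a}\cap\Omega$ depends only on its input on $S^{+2a}\cap\Omega=J$. So $\Phi_0$, followed by discarding $\Omega\setminus(S\cup T)$, defines the required channel $\Phi$. ∎

## S2. Decay of the CMI along the Staggered Path

### A. Entropy estimates

We use the continuity bound of Ref. [18]. If two states on $X_CE$ are within $\eta$ in $\mathrm{TV}$, and $X_C$ has dimension $N_C$, then their conditional entropies $H(X_C\mid E)$ differ by at most
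$$2\eta\ln N_C+(1+\eta)\ln(1+\eta)-\eta\ln\eta.$$
The bound does not depend on $E$, so it extends to continuous classical $E$ by discretization. Since $N_C\le q^K$ and $\ln(1+z)\le\sqrt z$, it is at most $\omega(\eta)$.

For any two configurations $u$ and $u'$, data processing gives
$$H(X_C\mid Y_B(u'))-H(X_C\mid X_AY_B(u))\le I(X_{AB}:X_C)\le2|A^{+r}|\ln q.\tag{S1}$$

To prove Eq. (3), condition on the nodes used by $B$. Since $\mathrm{dist}(A,C)>2\ell$, the remaining nodes used by $A$ and by $C$ are disjoint. They are independent of each other and of $X$, and they do not affect $Y_B$. Thus $\hat Y_A$ and $\hat Y_C$ arise from $X_A$ and $X_C$ through independent channels, and data processing gives Eq. (3).

For Eq. (4), fix $u$. Pinsker's inequality bounds the left side by $2I(X_A:Y_C\mid Y_AY_B)$. By the chain rule and data processing,
$$I(X_A:Y_C\mid Y_AY_B)\le I(X_AY_A:Y_C\mid Y_B)\le I(X_A:X_C\mid Y_B).$$
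Averaging over $u$ finishes the proof.

### B. Shifting the start times

The numbers $t_v-u_v$ lie in $[-1,1]$, so each partial derivative of their multilinear interpolation is at most $2/\ell$ in absolute value. Consequently, for every configuration $u$,
$$\mathrm{dist}(x,y)\le\frac{\ell}{4dM}\quad\Longrightarrow\quad|s(x)-s(y)|\le1.\tag{S2}$$
Raising by $1/M$ every node used by $x$ lowers $s(x)$ by $2$. If $x$ is within $\ell/(4dM)$ of a pixel that was not erased, this raise makes $x$ clean.

**Lemma S3.** *Partition the configurations $u$ into events $\mathcal E_i$, each determined by the values on a set of nodes $W_i$. Fix an integer $k$. For $u\in\mathcal E_i$, add $k/M$ modulo $1$ to every $u_v$ with $v\in W_i$. The resulting map is a bijection, and hence preserves the law of $u$.*

*Proof.* The event $\mathcal E_i$ imposes no constraint outside $W_i$. Its image therefore equals its image under the map that adds $k/M$ to *all* nodes. That map is one bijection, independent of $i$, so the images of the $\mathcal E_i$ partition the configurations. Our map is also injective on each $\mathcal E_i$. ∎

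### C. Proof of Theorem 2

**The cluster.** Call a node *late* if $u_v=1-1/M$. Let $V_0$ be the smallest set that contains all nodes used by $A$ and contains every late node within distance $2\ell$ of itself. Let $V_1$ be the set of nodes within distance $2\ell$ of $V_0$. No node of $V_1\setminus V_0$ is late.

The event that $V_0$ equals a given set is determined by the values on the corresponding $V_1$. Let $u'$ be obtained by adding $1/M$ modulo $1$ on $V_1$, and let $s'$ be the associated noise level. By Lemma S3, $u'$ has the same law as $u$. Therefore
$$\Delta_P(A,r)=\mathbb E_u\Big[H(X_C\mid Y_B(u'))-H(X_C\mid X_AY_B(u))\Big].\tag{S3}$$

Define $T=\{x\in\Lambda:\mathrm{dist}(x,V_0)<\ell+w\}$, which contains $A$. We need two geometric facts.

- **(a)** A pixel within distance $w$ of $\Lambda\setminus T$ is at distance at least $\ell$ from $V_0$, so it uses no node of $V_0$. It therefore lies outside $A$ and satisfies $s'\le s$.
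- **(b)** A pixel of $T^{+w}$ uses only nodes of $V_1$. Indeed, its nodes are at distance less than $2\ell+2w\le3\ell$ from $V_0$, and distances between nodes are multiples of $\ell$.

A pixel covered by both facts has $s'=s-2$.

**The good event.** Suppose that $T^{+2w}\cap C=\emptyset$, so in particular $T\subset A^{+r}$. We claim that the bracket in Eq. (S3) is at most $\omega(\eta)$. Put
$$S=C\cup\{y\in B\setminus T:s(y)<1\},\qquad J=S^{+w}\cap T^{+w}.$$
Each $x\in J$ is within distance $w$ of some $y\in S$. This $y$ lies in $T^{+2w}$, hence not in $C$, and so $s(y)<1$. Eq. (S2) gives $s(x)<2$. Both (a) and (b) apply to $x$, so $x\in B$ and $s'(x)<0$. Thus $Y_B(u')$ contains a clean copy of $X_J$.

Apply the following operations to $Y_B(u')$.

1. Apply the channel $\Phi$ of Definition 2 to $J$. This produces the pixels $(S\cup T)\cap T^{+w}$, which include $A$.
2. Apply noise of level $s$ to each of these pixels outside $A$.
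3. On $(S\cap B)\setminus T^{+w}$, increase the noise level from $s'$ to $s$. This is possible by (a).
4. Replace every other pixel of $B$ by the erased state. These pixels have $s\ge1$.

None of these operations touches $C$, and the noise outside $T^{+w}$ commutes with $\Phi$. By Eq. (6), the output together with $X_C$ is within $\eta$ of the joint state of $X_A$, $Y_B(u)$ and $X_C$. Data processing and continuity give
$$H(X_C\mid Y_B(u'))\le H(X_C\mid X_AY_B(u))+\omega(\eta),$$
as claimed.

**The bad event.** Suppose that $T^{+2w}$ meets $C$, and first assume $r>3\ell$. Some node of $V_0$ is then at distance more than $r-\ell-3w\ge r-2\ell$ from $A$. It is reached from a node used by $A$ through a chain of distinct late nodes, with steps of length at most $2\ell$. The chain contains at least $k=\lceil(r-3\ell)/(2\ell)\rceil$ late nodes.

There are at most $2^d|A|\,5^{dk}$ possible initial segments with $k$ steps, and each consists of late nodes with probability $M^{-k}$. Since $5^d/M\le e^{-2}$, the bad event has probability at most
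$$2^d|A|\,e^{-2k}\le2^d|A|\,e^{3-r/\ell}.$$
The final bound is trivial for $r\le3\ell$. On the bad event we bound the bracket in Eq. (S3) by Eq. (S1). As $2e^3<41$, Eq. (7) follows. ∎

## S3. Local Denoisers and the Trivial Phase

### A. Proof of Theorem 3

We use the following consequence of the Fawzi–Renner inequality [19]. For any state on $ABC$, some channel from $B$ to $AB$ recovers it from its marginal on $BC$ with $\mathrm{TV}$ error at most $\sqrt{I(A:C\mid B)}$. For classical variables, including continuous ones, the channel samples $A$ from its conditional law given $B$, and the bound is Pinsker's inequality.

**Lemma S4.** *Let $r\ge2\ell$. Suppose that $I(\hat Y_A:\hat Y_C\mid\hat Y_B)\le\kappa$ for all node times and all regions $A$ of diameter at most $3r$. Then $P$ is $(O(r),2^dK\sqrt\kappa)$-connected to a product state.*

*Proof.* First, for each node, draw $u_v$ and copy it to the pixels that use $v$. This gate has diameter less than $2\ell$ and is exactly reversed by discarding the copies. These gates fit into $O(1)$ layers.

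Next, group the nodes into boxes with sides between $r$ and $2r$. For each box, let one gate advance its node times from $0$ to $1$. This is a pixel-wise channel, controlled by the stored values, on the set $A$ of pixels that use those nodes. The diameter of $A$ is at most $3r$. Declare the support of the gate to be $A^{+r}$. Each support meets $O(1)$ others, so these gates also fit into $O(1)$ layers.

Before each layer, the state is the law of $\hat Y$ for some node times. A gate does not change the marginal on $BC$. Discarding $A$ and applying the recovery channel therefore reverses it with error at most $\sqrt\kappa$. There are at most $2^dK$ such gates.

At the end all pixels are erased and independent of $u$. Discard the copies of each $u_v$, which is exactly reversed by drawing it again. The resulting state is a product state. ∎

The same proof works with any finer division of $[0,1]$ into $N$ time steps, at the cost of a factor $N$ in range and error.

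Lemma S2 shows that statement 1 implies statement 2. Theorem 2 and Eq. (3), with $r=\ell\ln^2L$, show that 2 implies 3. Lemma S4 shows that 3 implies 1.

For Eq. (8), take $M=8\cdot5^d$ and $4dMw\le\ell\le8dMw$. On a torus too small for this choice, one gate of diameter $O(w)$ already suffices. Take $r=O(\ell\ln(Kq/\varepsilon))$ large enough that the first term of Eq. (7) is at most $(\varepsilon/(2^dK))^2$. Lemma S4 then gives Eq. (8). Note that extendibility was needed only at sets $T$ of diameter at most $5r$. ∎

### B. Proof of Corollary 6

Set $w=2a$, and choose $r$ as above with $\varepsilon=\eta$. For $T$ of diameter at most $5r$, let $T'=T^{+2w}$ and $\Xi=T'^{+b}$. Choose $D$ so that every such $\Xi$ fits in a cube of side $D$.

Adding $\Lambda\setminus T'$ to $S$ changes neither the input nor the output set of $\Phi$, and can only increase the error in Eq. (6). It therefore suffices to consider $S\supset\Lambda\setminus T'$. Let $e(S,T)$ be the smallest error in Eq. (6) when both states are restricted to $\Xi$.

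The smallest unrestricted error is at least $e(S,T)$. It is also at most $e(S,T)+2\eta$. Indeed, by the promise, $P$ can be recovered from $P_\Xi$ with error $\eta$ by a channel acting on $\Xi\setminus T'$, and this channel commutes with $\Phi$.

The algorithm estimates the marginals on all cubes of side $D$ to accuracy $\eta$. Each $e(S,T)$ is the value of a linear program, or a semidefinite program for qudits, of size $q^{O(D^d)}$. There are at most $K4^{D^d}$ relevant pairs $(S,T)$. Solving each program to accuracy $\eta$ determines $e(S,T)$ within $3\eta$. The algorithm accepts if all estimates are at most $5\eta$.

If $P$ is $(a,\eta)$-connected to a product state, Lemma S2 gives $e(S,T)\le2\eta$, so the algorithm accepts. If it accepts, $P$ is $(w,10\eta)$-extendible at every $T$ of diameter at most $5r$. Eq. (8) then gives the stated range and error. ∎

### C. Proof of Corollary 7

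By Lemma S2, $P\otimes P'$ is extendible. Given $S$ and $T$, prepare a fresh copy of the marginal $P'_J$, apply the extension channel of the stack, and discard the second layer. This extends $P$ with the same parameters. Theorem 3 shows that $P$ is trivial, and the same argument applies to $P'$. ∎

## S4. Invariance of the Critical Times

We prove Theorem 4. Let $A_j=A^{+j\rho}$, so that $B=A_n\setminus A$ and $C=\Lambda\setminus A_n$. Let $W_j$ be the set of nodes used by $A_j$.

Call shell $j\ge1$ *good* if $u_v\le1-3/M$ for all $v\in W_j\setminus W_{j-1}$. These events are independent, and each fails with probability at most $2|W_n|/M\le1/2$. Let $\mathcal E_j$ be the event that $j\le n$ is the first good shell. Let $\mathcal E_\infty$ be the event that none of the $n$ shells is good, which has probability at most $2^{-n}$.

For $k=1,2$, define $u^{(k)}$ by adding $k/M$ modulo $1$ on $W_j$ when $u\in\mathcal E_j$, and on $W_n$ when $u\in\mathcal E_\infty$. By Lemma S3, each $u^{(k)}$ has the law of $u$. Write $s_k$ for its noise level.

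Fix $u\in\mathcal E_j$, and define the nested regions
$$D=A^{+((j-1)\rho+2\ell)},\qquad T=T_j,\qquad\Gamma=T^{+r},\qquad\Omega=\Gamma^{+a}.$$
They satisfy $D^{+a}\subset T$ and $\Omega\subset A_j$. A pixel outside $D$ uses no node of $W_{j-1}$. Hence $s_k\le s$ outside $D$, and $s_k=s-2k$ on $A_j\setminus D$.

Orient the circuit from $P$ to $Q$. Let $\mathcal G$ be the past cone of $\Gamma$, which is supported in $\Omega$, and put $\sigma=\widetilde{\mathcal G^c}(Q)$. The state $\sigma$ arises from $Q$ by a channel acting outside $\Gamma$. By Lemma S1, $\sigma$ is within $\eta$ of $\mathcal G(P)$, and $\tilde{\mathcal G}(\sigma)$ is within $\eta$ of $P$.

Let $R=\{x\in\Omega\setminus T:s_1(x)<1\}$. For either $\sigma$ or $\mathcal G(P)$, define an observation $\mathcal O$ with three parts:

- the pixels of $\Gamma\setminus T$, after the pixel noise of $Q$ at level $s_1$;
- the sites of $R\setminus\Gamma$, without noise;
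- the pixels of $A_n\setminus\Omega$, after the pixel noise of $P$ at level $s$.

**Step 1.** Inside $\Omega$, the observation depends only on $R$. The output of $\mathcal G$ on $R$ depends only on its input on $R^{+a}\cap\Omega$, which lies in $A_j\setminus D$. On that set, Eq. (S2) gives $s_1<2$ and therefore $s_2<0$. Outside $\Omega$ we have $s_2\le s$. So the observation $\mathcal O$ of $\mathcal G(P)$ can be produced from $Y_B(u^{(2)})$. Data processing and continuity give
$$H(X_C\mid Y_B(u^{(2)}))_P\le H(X_C\mid\mathcal O)_\sigma+\omega(\eta).$$

**Step 2.** The last two parts of $\mathcal O$, together with $X_C$, are produced by a channel acting outside $\Gamma$. The chain rule and data processing give
$$H(X_C\mid\mathcal O)_\sigma-H(X_C\mid X_T\mathcal O)_\sigma=I(X_T:X_C\mid\mathcal O)_\sigma\le I\big(X_T:X_{\Lambda\setminus\Gamma}\mid Y_{\Gamma\setminus T}(u^{(1)})\big)_Q.$$
Denote the right side by $I_j(u^{(1)})$.

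**Step 3.** Let $U=D\cup\{y\in\Omega\setminus D:s(y)<1\}$. The output of $\tilde{\mathcal G}$ on $U$ depends only on its input on $U^{+a}\cap\Omega$. A site $x$ of that set which is outside $T$ is within distance $a$ of some $y\in U\setminus D$. Then $s(x)<2$ and $s_1(x)<0$, so $x$ appears without noise in $\mathcal O$. From $X_T$ and $\mathcal O$ we can therefore produce the variables $X_A$ and $Y_B(u)$ of the state $\tilde{\mathcal G}(\sigma)$. Hence
$$H(X_C\mid X_T\mathcal O)_\sigma\le H(X_C\mid X_AY_B(u))_P+\omega(\eta).$$

Adding the three steps gives, on $\mathcal E_j$,
$$H(X_C\mid Y_B(u^{(2)}))_P-H(X_C\mid X_AY_B(u))_P\le I_j(u^{(1)})+2\omega(\eta).$$
On $\mathcal E_\infty$, the left side is at most $2K\ln q$ by Eq. (S1). Its average over $u$ is $\Delta_P(A,n\rho)$. Since $I_j\ge0$ and $u^{(1)}$ has the law of $u$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}I_j(u^{(1)})\big]\le\Delta_Q(T_j,r).$$
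Summing over $j$ proves Eq. (9). ∎

## S5. Failure of Deterministic Schedules

We prove Theorem 5. We use Theorem B of Ref. [20] in two dimensions: for every continuous real function on a square, some level set contains a connected set that meets two opposite sides.

**Finding a front.** Work in a planar square of side $\lfloor L/2\rfloor$, and tile it, up to a leftover margin, by $m\times m$ blocks. Choose $m$ to be a multiple of $4$ such that $k=m^2/8$ is of order $\ln L$, with a sufficiently large constant.

For each pixel choose a time at which $\alpha_x=1/2$. Use these times to split each block into an early half and a late half, and let $\tau(\text{block})$ be a time separating the halves. Interpolate $\tau$ bilinearly over the square cells spanned by the block centers.

By the quoted theorem, there is a time $t$ and a chain of distinct cells $c_1,\dots,c_n$ joining opposite sides, with consecutive cells touching and each cell meeting $\{\tau=t\}$. Every $c_i$ has a corner block with $\tau\le t$ and a corner block with $\tau\ge t$. Choose a set $F_i$ of $k$ pixels from the early half of the former, and a set $E_i$ of $k$ pixels from the late half of the latter.

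A block is a corner of at most four cells, and each half has $4k$ pixels, so all these sets can be chosen disjoint. At time $t$ we have $\alpha_x\ge1/2$ on $F_i$ and $\alpha_x\le1/2$ on $E_i$.

**The data.** For $1\le i<n$, fill $F_i$ with independent uniform signs, and let $U_i$ be their product. Set $U_0=U_n=1$. Fill every pixel of $E_i$ with $\xi_i=U_{i-1}U_i$, and set all other pixels to $+1$.

This distribution is obtained from a product distribution by the gates that multiply $E_i$ by $U_{i-1}U_i$. These gates are their own inverses, have diameter $O(m)$, and fit into two layers. The vector $\xi$ is uniform subject to $\prod_i\xi_i=1$, so any $n-1$ of its entries are independent.

**The noisy state.** For $x\in F_i$, the laws of $Y_x$ given $X_x=\pm1$ are at distance at most $\kappa<1$, the total variation distance between unit-variance Gaussians with means $\pm1$. Write their densities as $\bar p_x\pm\delta_x$. Given $U_i=\pm1$, the density of $Y_{F_i}$ is $\prod_x\bar p_x\pm\prod_x\delta_x$, and $\int|\prod_x\delta_x|\le\kappa^k$.

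The law of $Y$ is therefore within $n\kappa^k=o(1)$ of a law $P^\circ$ with the same $\xi$ and the same pixels on the $E_i$, under which the pixels of the $F_i$ are independent of these variables.

For $x\in E_i$, the sign of $Y_x$ equals $\xi_i$ with probability above $0.8$, independently over $x$ given $\xi$. Let $\hat\xi_i$ be the majority of these signs. By Hoeffding's inequality and a union bound, $\hat\xi=\xi$ with probability $1-o(1)$.

**Long-range CMI.** Take $A=E_1$ and $r=L/4$, so that $E_n\subset C$. The bit $\hat\xi_1$ equals $\prod_{i>1}\hat\xi_i$ with probability $1-o(1)$, so $H(\hat\xi_1\mid Y_{BC})=o(1)$. Under $P^\circ$, the variables $Y_A$ and $Y_B$ are independent, because neither involves $\xi_n$. Continuity of the conditional entropy of a bit gives $H(\hat\xi_1\mid Y_B)=\ln2-o(1)$ under the true law. Hence
$$I(Y_A:Y_C\mid Y_B)\ge H(\hat\xi_1\mid Y_B)-H(\hat\xi_1\mid Y_{BC})=\ln2-o(1).$$

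**Failure of extendibility.** Take $w=L/8$, $T=A^{+w}$ and $S=\Lambda\setminus T$. The input set $J$ is disjoint from both $A$ and $E_n$, and an extension channel leaves $E_n$ untouched. Under $P^\circ$, the variable $Y_{E_n}$ is independent of all pixels outside $A\cup E_n$. It is therefore independent of the rest of the channel's output.

The output thus passes the check $\prod_i\hat\xi_i=1$ with probability $1/2+o(1)$, while the true law passes with probability $1-o(1)$. The error in Eq. (6) is at least $1/2-o(1)$, which exceeds $1/3$ for large $L$. ∎
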